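# Regret-Optimal Policy Search for Optimal Stopping Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that halts a process collects a return and never sees what would have come next. We determine what this censoring costs when the agent must learn to stop while being scored on each of $T$ episodes, with arbitrary dynamics and an arbitrary policy class. Against $N$ policies, a simple algorithm has regret at most $7\sqrt{T\ln N}$ for every horizon $H$. This rate would be optimal even if every trajectory were revealed in full. For policy classes of VC-dimension $d$, the minimax regret is $\Theta(\min\{T,\sqrt{dT\ln(HT/d)}\})$. A second algorithm comes within a factor $(\ln T)^{3/4}$ of this rate while accessing the class only through polynomially many calls to an offline policy search routine.

## 1 Introduction

Buying a ticket, replacing a machine and ending a tutoring session are all decisions about when to stop. When the dynamics are unknown, a stopping policy must be learned from real episodes, and the losses suffered while learning count. Waiting reveals more about the process, but it may forfeit the return on offer.

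Goel, Dann and Brunskill [2017] observed that one trajectory run to the horizon $H$ evaluates every stopping policy. Their algorithm, GFSE, gathers about $d\log H/\epsilon^2$ such trajectories, searches a class of VC-dimension $d$, and executes the winner. This avoids the exponential horizon dependence of general policy search [Kearns et al., 1999]. However, each full trajectory can lose a constant, so over $T$ episodes the guarantee is regret of order $T^{2/3}$. They found that also reusing the short trajectories of the executed policy helps empirically, but noted that it biases the estimates. Additional data does not remove this bias. If the executed policy always halts at once, a competitor is evaluated only where it too halts at once.

Three lines of work bear on this problem. When rewards are independent across steps, Gatmiry et al. [2024] obtained $\sqrt T$ regret with polynomial dependence on $H$. Wang [2026] improved this to $O(\sqrt T\log^2(HT))$ against the optimal policy. Independence is essential to these results, and it fails for prices, machines and students. Next, algorithms for one-sided and graph feedback [Cesa-Bianchi et al., 2017; Alon et al., 2017] can be adapted to give regret $O(\sqrt{T\ln N\ln T})$ by enumerating $N$ policies. Finally, contextual bandit algorithms avoid enumeration by calling a search routine [Dudík et al., 2011; Agarwal et al., 2014; Banihashem and Hajiaghayi, 2026; Marinov, 2027]. These pay polynomially in the number of actions, here $H$. They also need to see each context in full, whereas here the context is the trajectory, which halting hides.

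In this paper, we show how to reuse truncated trajectories optimally, with no assumption on the dynamics or on the quality of the class. There are two main results.

- **The exact rate.** We attain regret $7\sqrt{T\ln N}$ at any horizon, even on adversarial trajectories (Theorem 1). This yields the minimax rate in terms of $d$, $H$ and $T$ (Theorem 2).
- **A reduction to offline search.** The search routine of GFSE, called with artificial payoffs, suffices for the VC rate up to a factor $(\ln T)^{3/4}$ (Theorem 3). To our knowledge, the best previous guarantee from such a routine was of order $T^{2/3}$.

Supporting lower bounds (Theorem 4) show that these rates are tight. They also show that no method which picks a policy and then follows it can match Theorem 1.

## 2 Problem Formulation

A trajectory is a sequence of observations $x=(o_1,\dots,o_H)$ drawn from an unknown law $\mathrm P$, with $H\ge2$. Halting at step $t$ returns $r_t(x)\in[0,1]$, a known function of $o_1,\dots,o_t$. A policy $\pi$ maps histories of length less than $H$ to *halt* or *continue*. Its halting time is $\tau_\pi=\tau_\pi(x)$, and halting is forced at $H$. The policy $\mathsf{full}$ always waits until $H$.

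We are given a class $\Pi$, taken to be countable so that suprema are measurable. Write
$$V_\pi=\mathbb E\,r_{\tau_\pi},\qquad V^*=\sup_{\pi\in\Pi}V_\pi,\qquad \Delta_\pi=V^*-V_\pi .$$

In episode $i=1,\dots,T$ an independent trajectory $x_i$ unfolds. The learner halts it at a possibly randomized time $\sigma_i$ and sees only the first $\sigma_i$ observations. Its regret is
$$R_T=TV^*-\mathbb E\sum_{i=1}^T r_{\sigma_i}(x_i).$$
A learner is *committed* if it picks a member of $\Pi\cup\{\mathsf{full}\}$ before each episode, possibly at random, and follows it. GFSE and its variant with reuse are committed, as is Bayesian optimization over policies.

Let $\Gamma(n)$ be the largest number of distinct vectors $(\tau_\pi(x_1),\dots,\tau_\pi(x_n))$ that $\Pi$ produces on $n$ trajectories. Clearly $\Gamma(n)\le|\Pi|$. If $\Pi$ has VC-dimension $d\ge1$ as a set of maps on histories, Sauer's lemma gives $\Gamma(n)\le(enH/d)^d$ for $n\ge d$, as in Goel et al. [2017].

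A *search routine* takes trajectories $x_i$ and real payoffs $g_i(t)$, and returns a $\pi\in\Pi$ that maximizes $\sum_i g_i(\tau_\pi(x_i))$. GFSE calls it once, with $g_i(t)=r_t(x_i)$.

## 3 Policy Search from Truncated Trajectories

Our first algorithm keeps exponential weights $Q$ on the policies, as in Exp4 [Auer et al., 2002]. On the current trajectory, let
$$q_t=Q\{\pi:\tau_\pi=t\},\qquad \bar q_t=Q\{\pi:\tau_\pi\ge t\}.$$
Both are known at step $t$. Following a policy drawn from $Q$ amounts to halting with probability $q_t/\bar q_t$. We add to the denominator a small term that depends on the current reward.

> **Algorithm 1: Tilted Halting**
>
> Input: a class of $N\ge2$ policies, and $T$.
>
> Set $\gamma=\sqrt{2\ln N/T}$ and $\eta=\gamma/(4(1+2\gamma))$. Let $Q$ be uniform. In each episode:
>
> 1. Set $S_1=1$ and $m_1=0$.
> 2. At step $t$, observe $o_t$ and compute
> $$h_t=\frac{q_t}{\bar q_t+\gamma(2-r_t)},\qquad a_t=\frac{r_t-m_t}{S_t},$$
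> $$S_{t+1}=(1-h_t)S_t,\qquad m_{t+1}=m_t+h_t(r_t-m_t).$$
> Halt with probability $h_t$, or with certainty if $t=H$.
> 3. After halting at $\sigma$, set $\hat r(\pi)=a_{\min\{\tau_\pi,\sigma\}}$ and update $Q(\pi)\propto Q(\pi)e^{\eta\hat r(\pi)}$.

Step 3 scores every policy, including those that had not yet halted. The estimate has large variance only if rewards fluctuate a lot along the trajectory. But the learner is slightly more willing to halt on high rewards, so it profits from those same fluctuations. We will see that one quantity controls both effects, and that the profit pays for the variance.

The extra term in the denominator resembles implicit exploration [Kocák et al., 2014], although here it changes the behavior itself. The baseline $m_t$ acts as in doubly robust estimation [Jiang and Li, 2016].

Our second algorithm is for classes too large to enumerate. All measures on policies below are nonnegative and finitely supported. For such a measure $w$, let $|w|$ be its mass, and let
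$$S_w(x,t)=w\{\pi:\tau_\pi(x)\ge t\}.$$
Suppose an episode follows a policy drawn from a distribution $\rho$ and halts at $\sigma$. Its importance weights are $Z(t)=\mathbf 1\{\sigma\ge t\}/S_\rho(x,t)$, and they satisfy
$$\mathbb E[Z(t)\mid x]=1,\qquad \mathbb E[Z(t)^2\mid x]=1/S_\rho(x,t).\tag{1}$$

Write $\hat{\mathbb E}$ for the average over the current batch of episodes. Given costs $c(\pi)\ge1$ and a floor $\nu>0$, put $c(w)=\sum_\pi w(\pi)c(\pi)$ and
$$\hat\Phi(w,\pi)=\hat{\mathbb E}\,\frac{Z(\tau_\pi)}{\nu+S_w(x,\tau_\pi)},\qquad \hat J(w)=\max_{\pi\in\Pi}\frac{\hat\Phi(w,\pi)}{c(\pi)}.$$
These depend only on observed prefixes. The quantity $\hat\Phi(w,\pi)$ estimates how noisy the evaluation of $\pi$ would be if we explored with $w$ next.

> **Algorithm 2: Staged Search**
>
> Input: a search routine, $T\ge2$, and $\Lambda\ge\ln(8T\,\Gamma(T))$.
>
> Let $L=\lceil\log_2T\rceil$, let $A$ be a large universal constant, and let $\rho_1$ be the point mass on $\mathsf{full}$. For epochs $k=1,2,\dots$, until $T$ episodes are used:
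>
> 1. Set $\mu=2^{-k}$, $\nu=\mu/2$ and $n=\lceil A\sqrt L\,\Lambda/\mu^2\rceil$. Every episode of this epoch follows a policy drawn from $\rho_k$.
> 2. Run $Ln$ episodes. Let $\hat V_\pi=\hat{\mathbb E}[Z(\tau_\pi)r_{\tau_\pi}]$, let $\hat\pi$ maximize it, and set $c(\pi)=1+(\hat V_{\hat\pi}-\hat V_\pi)/\nu$.
> 3. Set $w_1=0$. For $j=2,\dots,k$, run a fresh batch of $n$ episodes. Among measures $v$ on $\Pi$ with $c(v)=2^{-j}$, find one that minimizes $\hat J(w_{j-1}+v)$ to within $1$. Set $w_j=w_{j-1}+v$.
> 4. Form $\rho_{k+1}$ from $w_k$ by adding mass $\nu$ on $\mathsf{full}$ and the remaining mass on $\hat\pi$.

As in Agarwal et al. [2014], we seek a distribution with low regret under which each policy's variance is bounded in terms of its own regret. The new difficulty is that this distribution must itself be learned from censored data. At resolution $\nu$ it is as complex as a list of $1/\nu$ policies, while an epoch only has enough data to fit a single policy. A one-shot fit can therefore overfit. Step 3 repairs each fit on fresh data with half the previous budget, a schedule reminiscent of iterative localization [Feldman et al., 2020].

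## 4 Theoretical Analysis

### Tilted Halting

We first fix $Q$ and a trajectory $x$, so that only $\sigma$ is random. The recursions of Algorithm 1 define $h_t,a_t,S_t,m_t$ along the whole trajectory, whether or not the learner gets that far.

**Lemma 1.** *Let $G=\sum_{t=1}^H h_t(2-h_t)(r_t-m_t)^2$. Then:*

*(a) $\mathbb E\,\hat r(\pi)=r_{\tau_\pi}$ and $|\hat r(\pi)|\le(1+2\gamma)/\gamma$ for every $\pi$;*

*(b) $\mathbb E\sum_\pi Q(\pi)\hat r(\pi)^2\le2(1+2\gamma)G$;*

*(c) $\mathbb E\,r_\sigma\ge\sum_\pi Q(\pi)r_{\tau_\pi}+\gamma G/2-2\gamma$.*

*Proof.* Since $0\le h_t<1$, we have $m_t\in[0,1]$ and $S_t=\Pr(\sigma\ge t)>0$. Put
$$D_t=\bar q_t+\gamma(2-r_t),\qquad W_t=\bar q_t+\gamma(2-m_t),$$
with $\bar q_{H+1}=0$. Using $q_t=h_tD_t$,
$$W_t-W_{t+1}=q_t+\gamma(m_{t+1}-m_t)=h_t\big(D_t+\gamma(r_t-m_t)\big)=h_tW_t.\tag{2}$$
Thus $W_t$ obeys the same recursion as $S_t$, and $S_t=W_t/(1+2\gamma)$. Note also that $W_t\ge\gamma$ and $D_t\le2W_t$.

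(a) The bound follows from $W_t\ge\gamma$. For $\tau=\tau_\pi$,
$$\mathbb E\,\hat r(\pi)=\sum_{t<\tau}S_th_ta_t+S_\tau a_\tau=\sum_{t<\tau}(m_{t+1}-m_t)+r_\tau-m_\tau=r_\tau .$$

(b) Draw $\pi\sim Q$ independently of $\sigma$. Then $\min\{\tau_\pi,\sigma\}=t$ with probability $S_t(q_t+\bar q_{t+1}h_t)$. We have $q_t=h_tD_t$ and $\bar q_{t+1}\le(1-h_t)D_t$. The second moment is therefore at most
$$\sum_t\frac{D_t}{S_t}\,h_t(2-h_t)(r_t-m_t)^2\le2(1+2\gamma)G .$$

(c) We have $\Pr(\sigma=t)\ge S_th_t$ for all $t\le H$. Hence (2) gives
$$(1+2\gamma)\,\mathbb E\,r_\sigma\ge\sum_th_tW_tr_t=\sum_tq_tr_t+\gamma\sum_t(m_{t+1}-m_t)r_t .$$
Substituting $m_{t+1}-m_t=h_t(r_t-m_t)$ verifies the identity
$$2(m_{t+1}-m_t)r_t=m_{t+1}^2-m_t^2+h_t(2-h_t)(r_t-m_t)^2 .$$
So the last sum equals $(m_{H+1}^2+G)/2\ge G/2$. Finally, $(1+2\gamma)\mathbb E\,r_\sigma\le\mathbb E\,r_\sigma+2\gamma$. ∎

Part (c) is a trading argument of the kind behind pathwise martingale inequalities [Acciaio et al., 2013]. Identity (2) lets us carry it out even though a halted process cannot be resumed.

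**Theorem 1.** *For every horizon and every class of $N\ge2$ policies, Algorithm 1 satisfies, for each $\pi\in\Pi$,*
$$\mathbb E\sum_{i=1}^T\big(r_{\tau_\pi}(x_i)-r_{\sigma_i}(x_i)\big)\le7\sqrt{T\ln N}.$$
*This holds even if an adversary chooses each $x_i$ after seeing all earlier episodes.*

*Proof.* Condition on the past and on $x_i$. By Lemma 1(a), $\eta|\hat r_i|\le1/4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then Lemma 1,
$$\mathbb E\ln\sum_{\pi'}Q_i(\pi')e^{\eta\hat r_i(\pi')}\le\eta\Big(\sum_{\pi'}Q_i(\pi')r_{\tau_{\pi'}}+2\eta(1+2\gamma)G\Big)\le\eta\big(\mathbb E\,r_{\sigma_i}+2\gamma\big).$$
The last step uses $2\eta(1+2\gamma)=\gamma/2$, which makes $G$ cancel.

Summed over episodes, the logarithms telescope to
$$\ln\Big(\frac1N\sum_{\pi'}e^{\eta\sum_i\hat r_i(\pi')}\Big)\ge\eta\sum_i\hat r_i(\pi)-\ln N .$$
By unbiasedness, the regret is at most
$$\frac{\ln N}{\eta}+2\gamma T=4\sqrt{2T\ln N}+8\ln N .$$
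If $T\ge49\ln N$, this is at most $7\sqrt{T\ln N}$. Otherwise the trivial bound $T$ suffices. ∎

For infinite classes we first build a finite cover from data, following Beygelzimer et al. [2011].

**Theorem 2.** *If $\Pi$ has VC-dimension $d\le T$, some learner has*
$$R_T=O\Big(\min\big\{T,\sqrt{dT\ln(HT/d)}\big\}\Big).$$

*Proof.* Let $\lambda=d\ln(2eHT/d)$. We may assume $\lambda<T$. Gather $n=\lceil\sqrt{T\lambda}\rceil\le T$ full trajectories, and keep one policy for each vector of halting times on them. Run Algorithm 1 on these at most $e^\lambda$ policies. If there is only one, execute it.

Fix $\pi\in\Pi$ and let $\pi'$ be its representative. The sets $\{x:\tau_{\pi''}(x)\ne\tau_\pi(x)\}$, for $\pi''\in\Pi$, induce at most $\Gamma(2n)\le e^\lambda$ patterns on $2n$ points. By the double sampling bound [Blumer et al., 1989], for $\epsilon\ge8/n$ the probability that one of them has measure above $\epsilon$ and misses the sample is at most $2e^\lambda2^{-\epsilon n/2}$. Integrating gives $\mathbb E[V_\pi-V_{\pi'}]\le O(\lambda/n)$. So the regret against $\pi$ is at most
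$$n+O(T\lambda/n)+7\sqrt{T\lambda}=O(\sqrt{T\lambda}).\qquad∎$$

### Staged Search

Fix an epoch and its costs $c$. The population versions of $\hat\Phi$ and $\hat J$ are
$$\Phi(w,\pi)=\mathbb E\frac1{\nu+S_w(x,\tau_\pi)},\qquad J(w)=\sup_{\pi\in\Pi}\frac{\Phi(w,\pi)}{c(\pi)}.$$
We do not compare $J$ with $\hat J$ directly. We use a weaker test, in which $w$ is challenged by a measure $u$ that also contributes its own mass to exploration:
$$F(w,u)=\sum_\pi u(\pi)\,\Phi(w+u,\pi),\qquad J_b(w)=\frac1b\sup_{c(u)=b}F(w,u).$$
Define $\hat F$ and $\hat J_b$ in the same way from $\hat\Phi$. A large $b$ makes the test easy to pass, while $b=\nu$ essentially recovers $J$.

**Lemma 2.** *For every measure $w$ and every $b>0$:*

*(a) $\hat J_b(w)\le\hat J(w)$;*

*(b) $\min_{c(v)=b}\hat J(w+v)\le\hat J_b(w)$;*

*(c) $J_b(0)\le b^{-1}\ln(1+b/\nu)$;*

*(d) $J(w)\le2J_\nu(w)$.*

*Proof.* (a) We have $\hat\Phi(w+u,\pi)\le\hat\Phi(w,\pi)\le c(\pi)\hat J(w)$. Sum against $u$.

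(b) We use the minimax argument of Dudík et al. [2011]. Policies fall into finitely many types according to their cost and their halting times on the batch. Measures of cost $b$ on these types form a compact convex set. On that set,
$$\hat J(w+v)=\max_{c(u)=b}\frac1b\sum_\pi u(\pi)\hat\Phi(w+v,\pi).$$
The sum is continuous, convex in $v$ and linear in $u$. Exchange the minimum over $v$ with the maximum, and then choose $v=u$.

(c) For each $x$, write $s_t=S_u(x,t)$, so that $s_1=|u|\le b$ and $s_{H+1}=0$. Then
$$\sum_t\frac{s_t-s_{t+1}}{\nu+s_t}\le\sum_t\ln\frac{\nu+s_t}{\nu+s_{t+1}}\le\ln(1+b/\nu).$$

(d) Let $u$ put mass $\nu/c(\pi)$ on a single policy $\pi$. Since $S_u\le\nu$, we have $\Phi(w+u,\pi)\ge\Phi(w,\pi)/2$. Hence $J_\nu(w)\ge\Phi(w,\pi)/(2c(\pi))$. ∎

Next we record a standard deviation bound in the form we need.

**Lemma 3.** *There is a universal constant $K$ with the following property. Consider a class of functions $f$ with values in $[0,B]$, each with a weight $s(f)\ge1$ such that $\mathbb Ef^2\le\vartheta\,s(f)$. Let $\Lambda\ge1$. Suppose that, for each integer $s\ge1$, the functions of weight at most $s$ take at most $e^{s\Lambda}$ distinct vectors of values on any $n$ points. Then, with probability at least $1-2e^{-\Lambda}$ over $n$ i.i.d. points, every $f$ satisfies*
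$$|\hat{\mathbb E}f-\mathbb Ef|\le K\,s(f)\Big(\sqrt{\vartheta\Lambda/n}+B\Lambda/n\Big).$$

*Proof.* We use symmetrization, contraction, the finite class maximal inequality and Talagrand's inequality [Boucheron et al., 2013]. Fix $s$, and let $\mathfrak R=\mathbb E\sup|n^{-1}\sum_i\varepsilon_if_i|$ be the Rademacher average of the functions of weight at most $s$.

Symmetrization and contraction give $\mathbb E\sup\hat{\mathbb E}f^2\le\vartheta s+8B\mathfrak R$. The maximal inequality then gives $\mathfrak R^2\le4s\Lambda(\vartheta s+8B\mathfrak R)/n$. Hence $\mathfrak R=O(s\sqrt{\vartheta\Lambda/n}+sB\Lambda/n)$.

By symmetrization and Talagrand's inequality, the largest deviation has the same order except with probability $e^{-s\Lambda}$. Sum these probabilities over $s$, and apply the bound with $s=\lceil s(f)\rceil\le2s(f)$. ∎

The central step is that the error in $\hat F$ is proportional to the cost of the measures that were not fixed in advance. Let $C=27L^{3/2}$.

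**Lemma 4.** *Let a batch of $n\le T$ episodes, with $n$ as in Algorithm 2, be run under $\rho$. Suppose that $S_\rho\ge\mu$ and that $\mathbb E[1/S_\rho(x,\tau_\pi)]\le2Cc(\pi)$ for all $\pi\in\Pi$. Let $w$ and $c$ be fixed before the batch. If $A$ is large enough, then with probability at least $1-2e^{-\Lambda}$, all measures $u,v$ on $\Pi$ satisfy*
$$|\hat F(w+v,u)-F(w+v,u)|\le\sqrt L\,\big(c(u)+c(v)\big).$$

*Proof.* We express $F$ as a mixture of functions indexed by finite lists of policies.

Take lists $\mathcal U,\mathcal V$, with repetitions allowed, and a number $\beta\ge0$. On a trajectory $x$, suppose that exactly one entry of the two lists attains their latest halting time $t$, and that this entry belongs to $\mathcal U$. In that case put
$$f_{\mathcal U,\mathcal V,\beta}(x,\sigma)=Z(t)\,\mathbf 1\{S_w(x,t)\le\beta\}.$$
Otherwise put $f_{\mathcal U,\mathcal V,\beta}=0$. The function vanishes if $\mathcal U$ is empty. For nonempty $\mathcal U$, give it the weight $c(\mathcal U)+c(\mathcal V)$, the total cost of the entries.

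These functions take values in $[0,1/\mu]$. By (1),
$$\mathbb Ef^2\le\sum_{\pi\in\mathcal U}\mathbb E\,Z(\tau_\pi)^2\le2Cc(\mathcal U).$$
Weight at most $s$ allows at most $s$ entries. On $n$ points there are at most $s^2$ choices of list lengths and $\Gamma(n)^s$ choices of halting times. Given these, $\beta$ has at most $n+1$ distinct effects. The product is at most $(8T\,\Gamma(T))^s\le e^{s\Lambda}$. So Lemma 3 gives, for all lists and all $\beta$,
$$|\hat{\mathbb E}f-\mathbb Ef|\le K\mu\Big(\sqrt{54L/A}+1/A\Big)\big(c(\mathcal U)+c(\mathcal V)\big)\le\nu\sqrt L\,\big(c(\mathcal U)+c(\mathcal V)\big).\tag{3}$$

Now fix any $u,v$ and $\lambda>0$, and randomize the index. Let $\mathcal U$ contain each $\pi$ a Poisson$(\lambda u(\pi))$ number of times. Form $\mathcal V$ likewise from $v$, and let $\beta$ be exponential with rate $\lambda$. All these draws are independent. Write $\mathbb E_\lambda$ for the expectation over them.

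The event that the unique latest entry lies in $\mathcal U$ and halts at $t$ has probability $\lambda\,u\{\tau_\pi=t\}\,e^{-\lambda S_{u+v}(x,t)}$. The event $\beta\ge S_w(x,t)$ has probability $e^{-\lambda S_w(x,t)}$. Therefore
$$\mathbb E_\lambda f_{\mathcal U,\mathcal V,\beta}=\lambda\sum_\pi u(\pi)Z(\tau_\pi)\,e^{-\lambda S_{w+v+u}(x,\tau_\pi)},$$
and so
$$\int_0^\infty\frac{e^{-\lambda\nu}}{\lambda}\,\mathbb E_\lambda f_{\mathcal U,\mathcal V,\beta}\,d\lambda=\sum_\pi\frac{u(\pi)Z(\tau_\pi)}{\nu+S_{w+v+u}(x,\tau_\pi)}.$$

The batch average of the right side is $\hat F(w+v,u)$. By (1), its mean is $F(w+v,u)$. Since $\mathbb E_\lambda[c(\mathcal U)+c(\mathcal V)]=\lambda(c(u)+c(v))$, inequality (3) bounds their difference by
$$\nu\sqrt L\,\big(c(u)+c(v)\big)\int_0^\infty e^{-\lambda\nu}d\lambda=\sqrt L\,\big(c(u)+c(v)\big).\qquad∎$$

It remains to carry out Step 3 with the search routine. We use subgradient descent with projections computed by Frank–Wolfe steps, in the spirit of Lan and Zhou [2016].

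**Lemma 5.** *Each minimization in Step 3 can be done with $\mathrm{poly}(T,\log H)$ calls to the search routine and $\mathrm{poly}(T,H)$ arithmetic operations and policy evaluations.*

*Proof.* Cover $\{1,\dots,H\}$ by a binary tree of intervals with $\ell=\lceil\log_2H\rceil+1$ levels. Represent a measure $v$ by the vector with coordinates
$$y(i,I)=v\{\pi:\min\{\tau_\pi(x_i),\sigma_i\}\in I\},$$
where $i$ ranges over the batch and $I$ over the intervals. The measures of cost $b=2^{-j}$ form a polytope $Y$. It is the convex hull of the vectors representing mass $b/c(\pi)$ on a single $\pi$, and its squared diameter is at most $M=2n\ell$.

For $t\le\sigma_i$, the value $S_v(x_i,t)$ is a sum of at most $\ell$ coordinates. Thus $\Psi(y)=\hat J(w_{j-1}+v)$ is a maximum of convex functions whose gradients on $Y$ have norm at most $U=\ell/\nu^3$. In a completed batch, $1/\nu\le2\sqrt T$. Set $\alpha=1/(2U^2)$ and $\xi=\alpha/8$.

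We need two operations: maximizing a linear function over $Y$, and finding the largest term of $\Psi(y)$. Each maximizes a ratio $g(\pi)/c(\pi)$. Up to constants, $g$ and $c$ are sums of payoffs at halting times on recorded trajectories. Neither depends on unobserved steps, so we may pad the trajectories arbitrarily. One call maximizing $g-\theta c$ decides whether the ratio can exceed $\theta$. Bisection therefore finds a maximizer to within $\xi$.

Start from any vertex $y_1$. Given $y_s$, let $g_s$ be the gradient of a term within $\xi$ of $\Psi(y_s)$, and put $z=y_s-\alpha g_s$. To project $z$, start at $y=y_s$ and repeat the following. Find $y'\in Y$ maximizing $\langle z-y,y'-y\rangle$ to within $\xi$. If the value found exceeds $\xi$, replace $y$ by $y+(\xi/M)(y'-y)$. Otherwise stop and set $y_{s+1}=y$.

Each replacement lowers $\|z-y\|^2$ by at least $\xi^2/M$, so there are at most $\alpha^2U^2M/\xi^2$ of them. On stopping, $\langle z-y_{s+1},y^*-y_{s+1}\rangle\le2\xi$ for a minimizer $y^*$ of $\Psi$. Hence
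$$\|y_{s+1}-y^*\|^2\le\|z-y^*\|^2+4\xi\le\|y_s-y^*\|^2-2\alpha\big(\Psi(y_s)-\Psi(y^*)-\xi\big)+\alpha^2U^2+4\xi .$$
By summation and convexity, the average of the first $R=\lceil4MU^2\rceil$ iterates is suboptimal by at most
$$\frac M{2\alpha R}+\frac{\alpha U^2}2+\frac{2\xi}\alpha+\xi<1 .$$
Every iterate is an explicit mixture of policies returned by the routine. ∎

**Theorem 3.** *Algorithm 2 makes $\mathrm{poly}(T,\log H)$ calls to the search routine, does $\mathrm{poly}(T,H)$ other work, and has regret*
$$R_T=O\big(\sqrt{T\Lambda}\,(\ln T)^{3/4}\big).$$
*We may take $\Lambda=\ln(8TN)$ for a class of $N$ policies, and $\Lambda=O(d\ln(HT/d))$ for a class of VC-dimension $d\le T$.*

*Proof.* The computational claims follow from Lemma 5. We show by induction that, with $\mu=2^{-k}$,
$$S_{\rho_k}\ge\mu,\qquad \mathbb E\frac1{S_{\rho_k}(x,\tau_\pi)}\le C\Big(1+\frac{\Delta_\pi}\mu\Big)\ \text{ for all }\pi\in\Pi,\qquad V^*-\sum_\pi\rho_k(\pi)V_\pi\le3\mu.\tag{4}$$
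This is immediate for $k=1$. Assume it for an epoch $k$ that is completed, so that $k\le L$. We condition on the past before each batch and work on the events of Lemmas 3 and 4.

*The costs are accurate.* Let $c^*(\pi)=1+\Delta_\pi/\nu$. Apply Lemma 3 to the functions $Z(\tau_\pi)r_{\tau_\pi}$ on the $Ln$ episodes of Step 2, with weights $c^*(\pi)$, $\vartheta=C$ and $B=1/\mu$. For large $A$,
$$|\hat V_\pi-V_\pi|\le K\mu\big(\sqrt{27/A}+1/A\big)c^*(\pi)\le\nu c^*(\pi)/4=(\nu+\Delta_\pi)/4 .$$
Taking suprema gives $|\hat V_{\hat\pi}-V^*|\le\nu/4$. It follows that
$$c^*/2\le c\le3c^*/2 .$$
Together with (4), this verifies the hypotheses of Lemma 4.

*Each stage halves the scale of the test.* Let $b=2^{-j}$, and use the batch of stage $j$. Then
$$\begin{aligned}
J_{b/2}(w_j)&\le\hat J_{b/2}(w_j)+3\sqrt L&&\text{by Lemma 4, with }c(v)=b,\ c(u)=b/2,\\
&\le\hat J(w_j)+3\sqrt L&&\text{by Lemma 2(a),}\\
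&\le\hat J_b(w_{j-1})+1+3\sqrt L&&\text{by Step 3 and Lemma 2(b),}\\
&\le J_b(w_{j-1})+5\sqrt L&&\text{by Lemma 4, with }v=0.
\end{aligned}$$
By Lemma 2(c), $J_{1/4}(w_1)\le4\ln(1+2^{k-1})\le4k$. After $k-1$ stages the scale is $2^{-k-1}=\nu$. So Lemma 2(d) gives
$$J(w_k)\le2\big(4k+5(k-1)\sqrt L\big)\le18L^{3/2}.$$

*The invariant is restored.* Since $|w_k|\le c(w_k)\le1/2$, Step 4 defines a distribution, and $S_{\rho_{k+1}}\ge\nu+S_{w_k}$. This gives the first part of (4) for epoch $k+1$. The second part follows from
$$\Phi(w_k,\pi)\le18L^{3/2}c(\pi)\le Cc^*(\pi).$$
For the third part, $\mathsf{full}$ contributes at most $\nu$, and $w_k$ contributes at most $\nu c^*(w_k)\le2\nu c(w_k)\le\nu$. Also $c(\hat\pi)=1$ implies $c^*(\hat\pi)\le2$, so $\Delta_{\hat\pi}\le\nu$.

*Summing over epochs.* Completed epochs contain at most $L^2$ batches in total. Each fails with probability at most $2e^{-\Lambda}\le1/T$, so failures add at most $L^2=O(\sqrt T)$ to the regret.

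Epoch $k$ has $O(L^{3/2}\Lambda4^k)$ episodes, each with regret at most $3\cdot2^{-k}$. If $k^*$ is the last epoch started, the total is $O(L^{3/2}\Lambda2^{k^*})$. When $k^*\ge2$, the previous epoch was completed, so $AL^{3/2}\Lambda4^{k^*-1}\le T$ and the total is $O(\sqrt{T\Lambda}\,L^{3/4})$. When $k^*=1$, we have $T=O(L^{3/2}\Lambda)$ and the bound $R_T\le T$ suffices. ∎

## 5 Hard Domains

We now test these guarantees against three constructed domains. Two of them use the following change of measure bound.

Given its random seed and the past, a learner uses a deterministic stopping rule $g$ in each episode. For a finite family of laws $(\mathrm P_\theta)_{\theta\in\Theta}$, let $\mathrm{gap}_\theta(g)$ be the regret of one episode of $g$ under $\mathrm P_\theta$. Let $\mathrm{KL}_\theta(g)$ be the divergence of what $g$ observes under $\mathrm P_\theta$ from what it observes under a reference law $\mathrm P_\circ$.

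**Lemma 6.** *Suppose that every rule $g$ available to the learner has $\mathrm{gap}_\theta(g)\ge0$ for all $\theta$. Suppose also that, for each $g$, all but at most $M$ exceptional values of $\theta$ satisfy*
$$\mathrm{gap}_\theta(g)\ge\epsilon,\qquad\mathrm{KL}_\theta(g)\le\kappa\,\mathrm{gap}_\theta(g).$$
*Then under some $\mathrm P_\theta$,*
$$R_T\ge\min\Big\{\frac{\epsilon T}2,\ \frac1{2\kappa}\ln\frac{|\Theta|}{4MT}\Big\}.$$

*Proof.* Let $E_\theta$ be the event that $\theta$ is exceptional for some rule that is used. Since $\sum_\theta\mathrm P_\circ(E_\theta)\le MT$, some $\theta$ has $\mathrm P_\circ(E_\theta)\le MT/|\Theta|$. If $\mathrm P_\theta(E_\theta)\le1/2$, the regret is at least $\epsilon T/2$.

Otherwise, consider the seed together with all episodes before the first exceptional one. This record determines $E_\theta$. By the chain rule, its divergence is at most $\kappa R_T$. By data processing, its divergence is at least $\frac12\ln(1/\mathrm P_\circ(E_\theta))-\ln2$. ∎

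**Theorem 4.** *In each case below there are a policy class and a reward function for which every learner of the stated kind has the stated regret under some $\mathrm P$.*

*(a) For $H,N\ge2$, with at most $N$ policies, every learner has $R_T=\Omega(\min\{T,\sqrt{T\ln N}\})$. This holds even if each trajectory is revealed in full afterwards.*

*(b) For $H\ge2$ and $T\ge d\ge8$, with VC-dimension at most $d$, every learner has $R_T=\Omega(\min\{T,\sqrt{dT\ln(HT/d)}\})$.*

*(c) Let $N\ge16T^2$ be a power of two with $T>8\ln N$. With $N$ policies and some $H=O(\log T)$, every committed learner has $R_T=\Omega\big(\sqrt{T\ln N\,\ln(T/\ln N)}\big)$.*

*Proof.* We treat the three domains in turn.

**Waiting for a coin.** This construction follows the logarithmic lower bound for multiple-instance learning [Sabato and Tishby, 2012]. Let $m\ge1$ with $2^m\le H$. The first observation is a uniform context $z=(a,l)\in[d]\times[m]$. Later observations are blank, except that $o_H$ is a coin with mean $1/2+\epsilon s_z$, where the signs $s_z$ are unknown. Rewards are $1/2$ before step $H$, and $r_H=o_H$.

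Policies are indexed by $j\in\{0,\dots,2^m-1\}^d$. In context $(a,l)$, policy $j$ says *halt* exactly when the step number is $j_a$ and bit $l$ of $j_a$ is one. Halting on one history determines $j_a$. So no two histories with the same $a$ are shattered, and the VC-dimension is at most $d$. The class realizes every choice between halting early and waiting on the $dm$ contexts, so it contains an optimal rule.

Take $\epsilon=\frac18\min\{1,\sqrt{dm/T}\}$ and uniformly random signs. Flipping one sign changes the law of $T$ full trajectories by a divergence of at most $16\epsilon^2T/(dm)\le1/4$. By Pinsker's inequality, each episode's decision is wrong with probability at least $1/4$. So for some signs,
$$R_T\ge\epsilon T/4=\tfrac1{32}\min\{T,\sqrt{dmT}\}.$$
Taking $m=1$ and $d=\lfloor\log_2N\rfloor$ proves (a). Taking $m=\lfloor\log_2H\rfloor$ gives $\Omega(\min\{T,\sqrt{dT\ln H}\})$. To finish (b), it suffices to prove a bound of $\Omega(\sqrt{dT\ln(T/d)})$ when $T\ge23d$.

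**A hidden hyperplane.** Let $q$ be the least power of two with $dq^2\ln q\ge T$. Then $q\ge8$. Put $p=1/q$. The first observation is a uniform pair $(a,b)\in\mathbb F_q^d\times\mathbb F_q$, and $r_1=1/2$. For $\theta\in\mathbb F_q^d$, let $A_\theta=\{(a,b):\langle a,\theta\rangle=b\}$.

The second observation is a coin whose value is the reward at step $2$ and at all later steps. Later observations are blank. Under $\mathrm P_\theta$ the coin has mean $3/4$ on $A_\theta$ and $1/4$ elsewhere. Under $\mathrm P_\circ$ it has mean $1/4$. Policy $\theta$ continues at step $1$ exactly on $A_\theta$, and halts on all longer histories.

Among $d+1$ pairs, one vector $a$ is a linear combination of the others. Its label is then the same for all $\theta$ that satisfy the other $d$ equations. So the VC-dimension is at most $d$.

Suppose a rule $g$ continues on a set $B$ of measure $\beta$, and let $\alpha_\theta=\Pr(A_\theta\cap B)$. Then
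$$\mathrm{gap}_\theta(g)=\frac{p+\beta}4-\frac{\alpha_\theta}2\ge0,\qquad\mathrm{KL}_\theta(g)\le\alpha_\theta .$$
The events $A_\theta$ are pairwise independent, so Bessel's inequality gives $\sum_\theta(\alpha_\theta-p\beta)^2\le p\beta$. Hence at most $q^2/4$ values of $\theta$ have $\alpha_\theta-p\beta>p(p+\beta)$. All others have $\alpha_\theta\le2p(p+\beta)$ and therefore $\mathrm{gap}_\theta(g)\ge(p+\beta)/8$. Lemma 6, with $\epsilon=p/8$ and $\kappa=16p$, gives
$$R_T\ge\min\Big\{\frac T{16q},\ \frac q{32}\ln\frac{q^{d-2}}T\Big\}.$$

The choice of $q$ gives $dq^2\ln q/6\le T\le dq^3$. Thus $\ln(q^{d-2}/T)\ge(d-5)\ln q-\ln d\ge(d/8)\ln q$. Both terms are $\Omega(dq\ln q)$, and
$$dq\ln q\ge\sqrt{dT\ln q}\ge\sqrt{dT\ln(T/d)/3}.$$
This proves (b).

**A ladder.** Let $\ell\ge2$ be the least integer with $4^\ell\ln N\ge\ell T$, and let $H=\ell+1$. Since $T>8\ln N$, we have $\ell\ge3$, and minimality gives $2^\ell=\Theta(\sqrt{\ell T/\ln N})$.

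Let $\theta$ range over a vector space of size $N$ over $\mathbb F_2$. The first observation includes independent uniform pairs $(a_t,b_t)$ for $t\le\ell$, each a vector and a bit. Policy $\theta$ halts at the first $t$ with $\langle a_t,\theta\rangle=b_t$. So $\Pr(\tau_\theta=t)=2^{-t}$ for $t\le\ell$, and any two distinct policies have independent halting times.

Given these pairs, the rewards $r_1,\dots,r_\ell$ are independent coins, each revealed at its own step, and $r_H=0$. The coins are fair under $\mathrm P_\circ$. Under $\mathrm P_\theta$, coin $t$ has mean $1/2+\epsilon_t\mathbf 1\{\tau_\theta=t\}$, where $\epsilon_t=2^{t-\ell}/4$. Every policy $\theta'\ne\theta$ has
$$\mathrm{gap}_\theta(\theta')=\sum_{t\le\ell}(2^{-t}-4^{-t})\epsilon_t\ge\frac{\ell\,2^{-\ell}}8,\qquad\mathrm{KL}_\theta(\theta')\le\sum_{t\le\ell}2^{-t}\cdot2^{1-t}\cdot4\epsilon_t^2=\frac{\ell\,4^{-\ell}}2 .$$
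The policy $\mathsf{full}$ has gap at least $3/8$ and divergence at most $\sum_{t\le\ell}2^{-t}\cdot4\epsilon_t^2\le2^{-\ell}/2$.

Apply Lemma 6 with $M=1$, $\epsilon=\ell2^{-\ell}/8$ and $\kappa=2^{2-\ell}$. Since $\ln(N/(4T))\ge\frac12\ln N$, both terms are $\Omega(\sqrt{\ell T\ln N})$. Finally $\ell\ge\log_4(T/\ln N)$, which proves (c). ∎

## 6 Discussion and Conclusion

Theorems 1, 2 and 4 determine the minimax regret of policy search in stopping domains up to universal constants, for finite classes and for VC-dimension $d\ge8$. The optimal algorithm relies on two features of stopping. The first is that a trajectory evaluates every policy that halts within it, which is the observation behind GFSE. The second is that the learner sees a reward before accepting it, so it can profit from the fluctuations that make evaluation noisy. Committed learners cannot exploit the second feature beyond what their policies already do, and Theorem 4(c) shows that they pay for this.

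Some questions remain open. Algorithm 2 is committed, so some logarithmic overhead is unavoidable for it. We do not know whether an uncommitted learner can reach the exact rate with only a search routine. Theorem 3 also assumes exact search and i.i.d. episodes, and we have not optimized its polynomial running time or evaluated either algorithm empirically.

In conclusion, a learner does not need a long phase of costly full trajectories. Its own truncated trajectories suffice for optimal regret against a finite class, and an offline search routine suffices to come close for any VC class.

## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 2013.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
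- N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour and O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM Journal on Computing*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
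- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.
- K. Gatmiry, T. Kesselheim, S. Singla and Y. Wang. Bandit algorithms for prophet inequality and Pandora's box. *SODA*, 2024.
- K. Goel, C. Dann and E. Brunskill. Sample efficient policy search for optimal stopping domains. *IJCAI*, 2017. arXiv:1702.06238.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- T. Kocák, G. Neu, M. Valko and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.
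- T. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162, 2027.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- K. Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
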